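# ON JUMP-PRESERVING SMOOTHING WITH MANY JUMPS BETWEEN FINITELY MANY LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the equally spaced fixed design, Lin, Chang, and Chu (2006) give the asymptotic bias and variance of a binned local constant M-smoother when the regression function is a smooth function plus a step function with one jump. Near the jump, their bias is of the order of the bandwidth. We allow a number of jumps proportional to the sample size $n$. The step function takes a bounded number $q$ of unknown, separated levels, each on a fixed positive fraction of the design. The errors are independent with mean zero and bounded variance, and the smooth part has known Hölder smoothness $\beta\ge1$. Suppose that every stay at a level is known to last at least $\ell$ design points. If $\ell\ge 2q-1$, the regression function is estimated at the optimal uniform rate of the problem without jumps, outside neighborhoods of the jumps slightly wider than $n^{-1}\log n$. If the errors are identically distributed and the bounds on the model are known, $\ell\ge2$ suffices. For $q\ge2$, neither threshold can be lowered. If $\ell\to\infty$, however slowly, $\beta>2$, and the errors have a common variance, a second estimator has, outside the same neighborhoods, the asymptotic bias and variance of the local linear smoother without jumps. This holds for a range of bandwidths containing $n^{-1/5}$.

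2020 *Mathematics Subject Classification*: Primary 62G08; Secondary 62G20.

*Key words and phrases*: Asymptotic bias and variance, Binning, Jump-preserving smoothing, Median filter, Minimax rate, Nonparametric regression.

## 1. Introduction

Kernel and local polynomial smoothers estimate a regression function by averaging nearby observations. With bandwidth $h$, the local linear smoother has bias of order $h^2$ and variance of order $(nh)^{-1}$, both with explicit constants. See Fan and Gijbels (1996) for these facts and Tsybakov (2009) for optimal rates of convergence.

These properties are lost near a jump, and jumps may be numerous. For example, an ion channel recording switches between conductance levels while also being subject to smooth disturbances (Pein 2021). A single smoothing window can then contain many jumps.

Several remedies are known when jumps are far apart. Wu and Chu (1993) and Kang, Koo, and Park (2000) estimate finitely many jumps and adjust for them before smoothing. Gijbels, Lambert, and Qiu (2007) choose among one-sided and two-sided local linear fits. Spokoiny (1998) selects a window adaptively, with no restriction on the number of jumps. At distances beyond order $n^{-1}\log n$ from the jumps, his estimator does essentially as well as a local fit that knows their locations. Pein (2021) combines kernel smoothing with the fused lasso. All these methods either locate the jumps or rely on an interval free of them. A short interval contains little information. Moreover, a segment of fixed height and unknown position cannot be detected reliably unless its length is at least of order $\log n$ observations, even with normal errors; see Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2023).

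The local constant M-smoother of Chu, Glad, Godtliebsen, and Marron (1998) works differently. It pools observations with similar values, whether or not they are adjacent. Arias-Castro, Salmon, and Willett (2012) show that a closely related filter matches an oracle that knows which observations to pool, provided that the noise level tends to zero fast enough. To handle a fixed noise level, Lin, Chang, and Chu (2006), henceforth LCC, apply the M-smoother to binned data and maximize globally. Their Theorem 3.1 treats at most one jump and identically distributed errors with finite variance. It gives the local linear bias and variance away from the jump, and a bias of order $h$ within distance $h$ of it.

This paper improves that theorem in two respects. The number of jumps may be of any order $o(n)$, and the bias and variance in the jump region become those of the smooth region. We assume that the step function takes a bounded number $q$ of separated levels, each on a positive fraction of the design, and we exclude points within slightly more than $n^{-1}\log n$ of a jump. What matters is then a known lower bound $\ell$ on the number of design points between successive jumps.

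* The optimal uniform rate of the problem without jumps is attained if $\ell\ge2q-1$. For identically distributed errors and known bounds on the model, it is attained if $\ell\ge2$ (Theorem 3.1).
* If $\ell\ge 2q-1$, a local linear smoother that knows the whole step function can be imitated with mean square discrepancy of order $(\ell nh)^{-1}$, for smoothness above two and the usual bandwidths. Its bias and variance are therefore reproduced when $\ell\to\infty$ (Theorem 3.2).
* For $q\ge2$, both thresholds and the order $(\ell nh)^{-1}$ are best possible (Theorem 3.3).

The main device is a recursion that estimates the first $\ell$ powers of the regression function at each design point almost without bias. It requires neither the jump locations nor the error distributions.

Several ideas come from elsewhere. The quadratic identity behind the recursion underlies the variance estimators of Müller and Stadtmüller (1999) and Hao, Niu, and Xiao (2023). Recovering atoms from moments is classical (Lindsay 1989). The number $2q-1$ is the identifiability threshold for mixtures observed in *known* groups (Teicher 1963; Vandermeulen and Scott 2019), and one of our lower bounds adapts that obstruction. For identically distributed errors we use the identity of Kotlarski (1967), as Li and Vuong (1998) do for replicated measurements. We also use the fact that signals with long runs are fixed by median filters (Gallagher and Wise 1981), and the idea of filtering at increasing scales (Arias-Castro and Donoho 2009). Related models with finitely many states are studied by Huang, Li, and Wang (2013), with random labels and normal errors, by Gassiat and Rousseau (2016), with constant levels and stationary labels, and by Behr, Holmes, and Munk (2018), without a smooth component.

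Section 2 gives the model and the estimators, and Section 3 states the results. Section 4 works out examples. The proofs are in Section 5.

## 2. Regression Settings and Proposed Estimators

We observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n, \tag{2.1}$$

where the errors are independent with mean zero and

$$m(x)=\mu(x)+s(x),\qquad x\in[0,1]. \tag{2.2}$$

Here $\mu$ is smooth, and $s$ is a step function with values $a_1<\dots<a_q$, called *levels*. All of $\mu$, $s$, and $q$ are unknown and may depend on $n$. The graph of $m$ lies on the *branches* $\xi_j=\mu+a_j$. The model of LCC is the case $s=d\,I_{[t,1]}$.

A *run* is a maximal set of consecutive indices on which $s(x_i)$ is constant. We are given an integer $\ell$ such that every run has at least $\ell$ indices. Since $\ell$ may be decreased, we take $\ell\le\log n$.

Fix $\beta\ge1$ and put $p=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the sum of $\|f\|_\infty,\dots,\|f^{(p)}\|_\infty$ and the Hölder seminorm of order $\beta-p$ of $f^{(p)}$. Set

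$$w=(n^{-1}\log n)^{1/(2\beta+1)},\qquad r_n=w^\beta,\qquad T=\lceil nw\rceil.$$

A *window* $B$ is a set of $T$ consecutive indices in $\{1,\dots,n\}$. Write $x_B$ for its first design point, and $u_i=n(x_i-x_B)/T$ for $i\in B$. The notation $[y]_c$ means $y$ truncated to $[-c,c]$.

**Estimating powers.** Put $Y_i=0$ for $i\notin\{1,\dots,n\}$. For given $i$ and $1\le k\le\ell$, start from $H_0=1$ and $H_1=Y_i$, and compute

$$H_{e+1}=(Y_{i-e}+Y_{i+k-e})H_e-Y_{i-e}Y_{i+k-e}H_{e-1},\qquad e=1,\dots,k-1. \tag{2.3}$$

Define $V_{ik}=[H_k]_{1/r_n}$ and $V_{i0}=1$. One of the two new observations in (2.3) always lies in the run of $i$. We do not know which one, but $V_{ik}$ is nearly unbiased for $m(x_i)^k$ in either case. For a polynomial $\Phi(y)=\sum_k\phi_ky^k$, write $\langle\Phi\rangle_i=\sum_k\phi_kV_{ik}$.

**First stage.** Put $\psi(y)=y$ and $L=\ell$; another choice is given below. A *candidate of size* $q'$ is a vector $\zeta$ of functions $\zeta_1\le\dots\le\zeta_{q'}$ that differ from one another by constants. Set

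$$\|\zeta\|=\max_j\|\zeta_j\|_\beta,\qquad \Phi_{\zeta,i}(y)=\prod_{j=1}^{q'}\{y-\psi(\zeta_j(x_i))\}.$$

Our criterion is

$$S(\zeta)=\max_{B,\nu,e}\Big|T^{-1}\sum_{i\in B}u_i^\nu\,\langle y^e\Phi_{\zeta,i}(y)\rangle_i\Big|+r_n\|\zeta\|, \tag{2.4}$$

where the maximum is over all windows and all integers $0\le\nu\le p$ and $0\le e\le\min(q',L-q')$. Its minimum over candidates of a given size exists by the Arzelà–Ascoli theorem.

Let $\hat q$ be the smallest $q'\le(L+1)/2$ for which this minimum is at most $r_n\log n$. Let $\hat\xi$ be a measurable choice of minimizer of that size. If there is no such $q'$, put $\hat q=1$ and $\hat\xi_1=0$. In all cases $\|\hat\xi\|\le\log n$.

To choose a branch at $x$, take an integer $N$ and the $N$ design points nearest to $x$. Form $\lceil\log n\rceil$ bins of $\lfloor N/\lceil\log n\rceil\rfloor$ consecutive observations from them, and compute the median of the bin means. Let $\hat\jmath(x)$ index the value $\hat\xi_j(x)$ closest to this median. The first estimator is

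$$\hat m(x)=\hat\xi_{\hat\jmath(x)}(x).$$

**Second stage.** We next estimate the indicators $I_{ij}=I\{s(x_i)=a_j\}$. Let $\hat\Lambda_{ij}$ be the Lagrange polynomial of degree $\hat q-1$ that equals 1 at $\hat\xi_j(x_i)$ and 0 at the other $\hat\xi_l(x_i)$. Put $R_{ij}=\langle\hat\Lambda_{ij}\rangle_i$. If two nodes coincide, or if $i\notin\{1,\dots,n\}$, put $R_{ij}=0$.

The $R_{ij}$ are nearly unbiased but noisy. Rounding them would create bias, so we use a multilinear form of the median filter. Let $\mathrm{Maj}$ be the multilinear polynomial that agrees with the majority function on $\{0,1\}^5$.

For each integer $k\ge0$ with $40\hat q\,2^k\le\ell$, the right *flank* of $i$ at scale $k$ consists of the indices $i+2\hat qz$, where $z$ is an integer with $5\cdot2^k<z\le10\cdot2^k$. Average the values $R_{\cdot j}$ on this flank in five bins of size $2^k$, and let $U_k^+$ be $\mathrm{Maj}$ of the five averages. Define the left flank and $U_k^-$ by replacing $z$ with $-z$. Start from $Z=R_{ij}$ and, for increasing $k$, perform the update

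$$Z\ \leftarrow\ U_k^-U_k^++(U_k^-+U_k^+-2U_k^-U_k^+)\,Z. \tag{2.5}$$

Call the result $Z_{ij}$. For binary arguments, the right side of (2.5) is the median of $U_k^-$, $Z$, and $U_k^+$.

Given the weights $\alpha_i(x)$ of a linear smoother, the second estimator is

$$\tilde\xi_j(x)=\sum_i\alpha_i(x)Y_i-\Big[\sum_i\alpha_i(x)\sum_{l\le\hat q}(\hat\xi_l-\hat\xi_j)Z_{il}\Big]_n,\qquad \tilde m(x)=\tilde\xi_{\hat\jmath(x)}(x). \tag{2.6}$$

For $j>\hat q$, interpret $\hat\xi_j$ and $\tilde\xi_j$ as $\hat\xi_{\hat q}$ and $\tilde\xi_{\hat q}$. We compare (2.6) with the oracle that removes the true step function,

$$\xi_j^o(x)=\sum_i\alpha_i(x)\{Y_i-s(x_i)+a_j\}.$$

**A version for identically distributed errors.** Call the construction above *version A*. When the errors have a common characteristic function $\varphi$, shorter runs can be handled by a *version B* of the first stage. It uses the constant $\delta$ of Section 3. With $\iota=\sqrt{-1}$ and $Y_i^*=[Y_i]_{1/r_n}$, define for $|\omega|\le\delta/6$

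$$A_0(\omega)=\frac1n\sum_{i=1}^ne^{\iota\omega Y_i},\qquad A_1(\omega)=\frac1n\sum_{i=1}^n\big\{(Y_i^*-Y_{i-1}^*)e^{\iota\omega Y_{i+1}}+Y_{i-1}^*e^{\iota\omega Y_i}\big\},$$

$$\hat\varphi(\omega)=A_0(\omega)\exp\Big\{-\iota\int_0^\omega A_1/A_0\Big\}.$$

If $A_0$ has a zero in this range, put $\hat\varphi=1$.

Take $\omega_0=\delta^2/12$, $\psi(y)=\sin(\omega_0y)$, and $L=2\lfloor1/\delta\rfloor$. For $k\le L$, obtain $V_{ik}$ by expanding $\psi(Y_i)^k$ in the exponentials $e^{\iota j\omega_0Y_i}$, $|j|\le k$, and dividing each exponential by $\hat\varphi(j\omega_0)$. The result is real by conjugate symmetry. Then run the first stage over the candidates with $\|\zeta\|\le2/\delta$.

## 3. Theoretical Results

Fix an arbitrarily small $\delta\in(0,1/2]$. The assumptions are as follows.

(A1) $\|\mu\|_\beta\le1/\delta$.

(A2) $|a_j|\le1/\delta$ and $a_{j+1}-a_j\ge\delta$. Each level is taken at no fewer than $\delta n$ design points, so that $q\le1/\delta$.

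(A3) The errors are independent, with mean zero and variance at most $1/\delta$.

(A4) Every run has at least $\ell$ indices, where $1\le\ell\le\log n$.

(A5) $N/\log n\to\infty$ and $N/n\to0$.

(A6) The weights are nonrandom and satisfy $\sum_i\alpha_i(x)=1$, $|\alpha_i(x)|\le(\delta nh)^{-1}$, and $\alpha_i(x)=0$ for $|x_i-x|>h$. Also $h\to0$ and $N=o(nh)$.

Below, $C$ and $c$ are positive constants depending only on $\beta$ and $\delta$. All statements hold for sufficiently large $n$, uniformly over the models satisfying the assumptions. Set

$$\mathcal X=\{x\in[0,1]: s\text{ is constant on }[x-N/n,\,x+N/n]\cap[0,1]\}.$$

Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. The local linear weights with kernel $K$ satisfy the conditions on the weights in (A6) when $\delta$ is small. With integrals taken over $[(x-1)/h,\,x/h]$, define

$$\kappa_j=\int z^jK(z)\,dz,\qquad b(x)=\frac{\kappa_2^2-\kappa_1\kappa_3}{\kappa_0\kappa_2-\kappa_1^2},\qquad v(x)=\frac{\int(\kappa_2-\kappa_1z)^2K(z)^2dz}{(\kappa_0\kappa_2-\kappa_1^2)^2}.$$

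For $x\in[h,1-h]$, these equal $b_0=\int z^2K$ and $v_0=\int K^2$, the constants of LCC for the smooth region.

**Theorem 3.1.** *Suppose that (A1)–(A5) hold, together with one of the following:*

*(a) $\ell\ge2q-1$, and version A is used;*

*(b) the errors are identically distributed, $\ell\ge2$, and version B is used.*

*Then $P(\hat q\ne q)\le Cn^{-10}$, and*

$$E\max_{j\le q}\|\hat\xi_j-\xi_j\|_\infty^2+E\sup_{x\in\mathcal X}|\hat m(x)-m(x)|^2\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+1)}. \tag{3.1}$$

**Theorem 3.2.** *Suppose that (A1)–(A6) hold, $\ell\ge2q-1$, and version A is used. For all $x\in[0,1]$ and $j\le q$,*

$$E\{\tilde\xi_j(x)-\xi_j^o(x)\}^2\le\frac{C}{\ell nh}+C\ell^Cr_n^2,\qquad |E\tilde\xi_j(x)-E\xi_j^o(x)|\le C\ell^Cr_n. \tag{3.2}$$

*If $x\in\mathcal X$ and $s(x)=a_j$, then $\tilde m(x)$ may replace $\tilde\xi_j(x)$ in (3.2).*

*Suppose further that $\beta>2$, $\ell\to\infty$, the errors have a fixed common variance $\sigma^2>0$, and the weights are local linear. If $h\asymp n^{-\gamma}$ with $1/(2\beta+1)<\gamma<\beta/(4\beta+2)$, a range that contains $\gamma=1/5$, then uniformly in $x\in\mathcal X$,*

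$$\mathrm{Bias}\{\tilde m(x)\}=\tfrac12h^2\mu^{(2)}(x)b(x)+o(h^2), \tag{3.3}$$

$$\mathrm{Var}\{\tilde m(x)\}=(nh)^{-1}\sigma^2v(x)\{1+o(1)\}. \tag{3.4}$$

*For every other $h$ allowed by (A6), it remains true that*

$$E\{\tilde m(x)-m(x)\}^2=\tfrac14h^4\mu^{(2)}(x)^2b(x)^2+(nh)^{-1}\sigma^2v(x)+o\{h^4+(nh)^{-1}\}. \tag{3.5}$$

*The same expansions hold for $\tilde\xi_j(x)$ as an estimator of $\xi_j(x)$, uniformly over all $x\in[0,1]$.*

For the lower bounds, fix $x\in(0,1)$. Let $\mathcal F(q,\ell)$ be the set of models with $q$ levels that satisfy (A1)–(A4), $x\in\mathcal X$, and $s(x)=a_1$. Let $\mathcal F_0(q,\ell)$ be its subset with identically distributed errors. Infima below are over all estimators $\hat\theta$.

**Theorem 3.3.** *Let $q\ge2$, and let $\delta$ be sufficiently small, depending on $q$.*

*(i) For any sequence $1\le N=o(n)$,*

$$\inf_{\hat\theta}\sup_{\mathcal F(q,2q-2)}E\{\hat\theta-m(x)\}^2\ge\frac cN,\qquad \inf_{\hat\theta}\sup_{\mathcal F_0(q,1)}E\{\hat\theta-m(x)\}^2\ge\frac cN.$$

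*(ii) Under (A5) and (A6), for every $1\le\ell\le\log n$,*

$$\inf_{\hat\theta}\sup_{\mathcal F_0(q,\ell)}E\{\hat\theta-\xi_1^o(x)\}^2\ge\frac{c}{\ell nh}.$$

*Part (ii) holds even if $\mu$ and the levels are known and the errors are standard normal.*

Three remarks explain the scope of these results.

**Remark 3.1.** {Comparison with Theorem 3.1 of LCC} Every regression model covered by that theorem satisfies (A1)–(A4) for large $n$, with $\beta=3$, $q\le2$, $\ell=\lfloor\log n\rfloor$, and some $\delta$. Formulas (3.3) and (3.4) agree with theirs in the smooth and boundary regions. In the jump region, the bias drops from order $h$ to order $h^2$, and the constants become $b_0$ and $v_0$. This holds uniformly down to distance $N/n$ from a jump, and with as many as $\lfloor n/\ell\rfloor-1$ jumps. For $\beta=3$ we prove the two separate expansions when $1/7<\gamma<3/14$. For the other bandwidths allowed by LCC we prove (3.2) and (3.5).

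**Remark 3.2.** {Optimality} The rate for the branches in (3.1) is minimax even when $s$ is known and the errors are normal (Tsybakov 2009, Theorem 2.10). Theorem 3.3(i) shows that the thresholds are abrupt. Take $N\asymp(\log n)^2$. If the runs may be one index shorter than Theorem 3.1 requires, the risk at $x$ rises from at most $Cr_n^2$ to at least $c(\log n)^{-2}$. Taking $N=1$ shows that the branches then have no uniformly consistent estimator.

Part (ii) concerns imitation of the oracle. For $\beta>2$, $h\asymp n^{-1/5}$, and $\ell\ge2q-1$, it matches (3.2) up to a constant. It is not a lower bound for estimating $m$. Indeed, for $\beta>2$ the first stage converges faster than a local linear smoother. The purpose of the second stage is to provide an explicit bias and variance.

**Remark 3.3.** {Restrictions} Version A uses $\beta$ and $\ell$, but not $q$, $\delta$, or the error distributions. Version B uses $\delta$. The branches must be parallel, as in LCC, and the number of levels must be bounded, so we do not cover general piecewise smooth functions. The minimization of (2.4) is not convex, and we make no claim about its computational cost.

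## 4. Examples

This section contains calculations only; no simulation was carried out.

For two levels, Theorem 3.1(a) needs runs of three design points. The first new power given by (2.3) is, before truncation,

$$Y_i(Y_{i-1}+Y_{i+1})-Y_{i-1}Y_{i+1}.$$

Unlike $Y_i^2$, this statistic needs no correction for the error variance, and it has finite variance under (A3).

Consider the test function $m_1(x)=x^3+\frac12I_{[0.5,1]}(x)$ of LCC, with the Epanechnikov kernel and $h\asymp n^{-1/5}$. At $x=0.5+\lambda h$, their leading terms approach an absolute bias of $9h/32$ and a variance of $1.2\sigma^2/(nh)$ as $\lambda\to0$. For every fixed $\lambda\ne0$, and indeed whenever $N/(nh)<|\lambda|\le1$, Theorem 3.2 gives the leading terms $0.3h^2$ and $0.6\sigma^2/(nh)$.

Now let the same function switch rapidly:

$$m(x)=x^3+\tfrac12I\{\lceil Jx\rceil\text{ is even}\},\qquad J=\lfloor n/(\log n)^2\rfloor.$$

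Take $\ell=\lfloor\log n\rfloor$ and $N=\lceil(\log n)^{3/2}\rceil$. The measure of $\mathcal X$ then tends to 1. An average over the run containing $x$ has variance of order $(\log n)^{-2}$, even if the ends of that run are known. On $\mathcal X\cap[h,1-h]$, the estimator $\tilde m$ has leading bias $0.6xh^2$ and leading variance $0.6\sigma^2/(nh)$. Its mean square error is therefore of order $n^{-4/5}$.

## 5. Proofs

Write $m_i=m(x_i)$. We use repeatedly that $|m_i|\le2/\delta$, $n^{-1}\le r_n\le w$, and $Tr_n^2\ge\log n$. Since $\beta\ge1$, the norm $\|f\|_\beta$ bounds the Lipschitz constant of $f$.

**Lemma 5.1.** *In case (a) of Theorem 3.1, for $1\le k\le\min(\ell,2q)$, the variable $V_{ik}$ depends only on the $Y_{i'}$ with $|i'-i|<k$, and*

$$EV_{ik}=m_i^k+O(r_n),\qquad EV_{ik}^2\le C. \tag{5.1}$$

*In both cases (a) and (b), there is an event $\Omega$ with $P(\Omega^c)\le Cn^{-10}$ on which*

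$$\Big|\sum_{i\in\mathcal I}\{V_{ik}-\psi(m_i)^k\}\Big|\le CTr_n \tag{5.2}$$

*for all $k\le\min(L,2q)$ and all sets $\mathcal I$ of at most $T$ consecutive indices.*

*Proof.* Consider case (a). Each step of (2.3) introduces two observations not used before. Hence $H_k$ is a multilinear polynomial in the stated observations, with coefficients depending only on $k$. Independence gives $EH_k^2\le C$.

Only $k-1<\ell$ indices lie strictly between $i-e$ and $i+k-e$. The run of $i$ must therefore contain one of these two indices. With $y=m_i$, $y'=EY_{i-e}$, and $y''=EY_{i+k-e}$, this gives $(y-y')(y-y'')=O(1/n)$. By independence and induction,

$$\begin{aligned}EH_{e+1}&=(y'+y'')y^e-y'y''y^{e-1}+O(1/n)\\&=y^{e+1}-y^{e-1}(y-y')(y-y'')+O(1/n)=y^{e+1}+O(1/n).\end{aligned}$$

Truncation changes the mean by at most $r_nEH_k^2$. This proves (5.1).

Split $\mathcal I$ into residue classes modulo $4q$. Within a class, the $V_{ik}$ are independent, are bounded by $1/r_n$, and have bounded variance. By Bernstein's inequality, for $A\ge1$ their centered sum exceeds $ATr_n$ in absolute value with probability at most $2\exp(-cATr_n^2)\le2n^{-cA}$. There are at most $n^2$ sets $\mathcal I$, so a large constant $A$ gives (5.2).

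Consider case (b), and put $M(\omega)=n^{-1}\sum_ie^{\iota\omega m_i}$. Then $EA_0=\varphi M$. Since $E|Y_i|\le3/\delta$, we have $|\varphi M|\ge1/2$ for $|\omega|\le\delta/6$. In particular $|\varphi|\ge1/2$ and $|M|\ge1/2$ there.

Write $f_i=Ee^{\iota\omega Y_i}$. Without truncation, the $i$-th summand of $A_1$ has mean

$$m_if_i-(m_i-EY_{i-1})(f_i-f_{i+1})=m_if_i+O(1/n),$$

because the run of $i$ contains $i-1$ or $i+1$. Truncation adds $O(r_n)$. Thus $\iota EA_1=\varphi M'+O(r_n)$.

Apply Bernstein's inequality to real and imaginary parts, with indices split modulo 3. With probability $1-O(n^{-10})$, both $A_0$ and $A_1$ are within $Cr_n$ of their means on a grid of mesh $n^{-10}$. By Chebyshev's inequality, $\max_i|Y_i|\le n^6$ with probability $1-O(n^{-11})$. On that event, both functions and their means have Lipschitz constants $O(n^7)$, so the bound extends to all $|\omega|\le\delta/6$.

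It follows that $\iota A_1/A_0=M'/M+O(r_n)$. Integrating and using $M(0)=1$ gives $\hat\varphi=\varphi+O(r_n)$.

If $\varphi$ replaces $\hat\varphi$ in $V_{ik}$, the resulting variables are independent over $i$, bounded, and have means $\psi(m_i)^k$. Hoeffding's inequality gives (5.2) for them. The replacement changes each term by $O(r_n)$, which completes the proof. ∎

Call level $l$ *heavy* in a window $B$ if it occupies a proportion at least $\delta/(2q)$ of $B$. Every window has a heavy level.

**Lemma 5.2.** *Every level is heavy in some window. The graph that joins two levels whenever they are heavy in a common window is connected.*

*Proof.* At most $2n/T$ windows cover all indices. By (A2), each level therefore has proportion at least $\delta/2$ in some window.

Now split the levels into two nonempty groups. The proportion of the first group is at least $\delta/2$ in some window and at most $1-\delta/2$ in some window. It changes by at most $1/T$ when the window moves by one index. Hence it lies in $[\delta/2,1-\delta/2]$ for some window, and that window has a heavy level from each group. ∎

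**Proof of Theorem 3.1.** Steps 1 to 3 take place on $\Omega$.

*Step 1: removing the noise from the criterion.* Let $\zeta$ have size at most $q$. As functions of $i\in B$, the coefficients of $u_i^\nu y^e\Phi_{\zeta,i}(y)$ have supremum and total variation at most $C(1+\|\zeta\|)^q$. Summation by parts and (5.2) give

$$\Big|T^{-1}\sum_{i\in B}u_i^\nu\big\{\langle y^e\Phi_{\zeta,i}\rangle_i-\psi(m_i)^e\Phi_{\zeta,i}(\psi(m_i))\big\}\Big|\le Cr_n(1+\|\zeta\|)^q \tag{5.3}$$

for all $B,\nu,e$ in (2.4). The true branches satisfy $\Phi_{\xi,i}(\psi(m_i))=0$ and $\|\xi\|\le2/\delta$. Hence $S(\xi)\le Cr_n$. It follows that $\hat q\le q$ and $S(\hat\xi)\le r_n\log n$.

*Step 2: consistency.* Fix a window $B$, and let $\pi_l$ be the proportion of level $l$ in it. Put

$$y_l=\psi(\xi_l(x_B)),\qquad \Phi(y)=\prod_{j\le\hat q}\{y-\psi(\hat\xi_j(x_B))\}.$$

The $y_l$ are bounded and at least $c$ apart. Use (5.3) with $\zeta=\hat\xi$ and $\nu=0$, and replace each true and estimated branch by its value at $x_B$. This gives

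$$\sum_{l\le q}\pi_l\,y_l^e\,\Phi(y_l)=O\{w(\log n)^C\},\qquad 0\le e\le\min(\hat q,L-\hat q).$$

Recall that $L\ge2q-1$. If $\hat q<q$, all $e\le\hat q$ are available. Combining these relations with the coefficients of $\Phi$ bounds $\sum_l\pi_l\Phi(y_l)^2$. If $\hat q=q$, all $e\le q-1$ are available. Combining the relations with the coefficients of the Lagrange polynomials for $y_1,\dots,y_q$ bounds each $\pi_l\Phi(y_l)$.

In both cases $\Phi(y_l)=o(1)$ for every heavy $l$. Since $\psi'\ge c$ on the relevant range,

$$\min_j|\xi_l(x_B)-\hat\xi_j(x_B)|=o(1)\quad\text{whenever }l\text{ is heavy in }B. \tag{5.4}$$

Each function $\xi_l-\hat\xi_j$ differs from $f=\xi_1-\hat\xi_1$ by a constant. By (5.4), every $f(x_B)$ is within $o(1)$ of a set of at most $q^2$ numbers that does not depend on $B$. Every $x\in[0,1]$ is within $T/n$ of some $x_B$, and $f$ has Lipschitz constant $O(\log n)$. Thus the interval $f([0,1])$ is covered by $q^2$ intervals of length $o(1)$, and so has length $o(1)$.

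By Lemma 5.2 and (5.4), each $\xi_l$ is now uniformly within $o(1)$ of some $\hat\xi_j$. The true branches are $\delta$ apart, so different $l$ require different $j$. Hence $\hat q=q$. As both families are ordered,

$$G:=\max_l\|g_l\|_\infty=o(1),\qquad\text{where }g_l=\xi_l-\hat\xi_l.$$

Moreover $S(\hat\xi)\le S(\xi)\le Cr_n$, and therefore $\|\hat\xi\|\le C$.

*Step 3: the rate.* Let $B_l$ be the set of indices in $B$ at level $l$. For $i\in B_l$,

$$\Phi_{\hat\xi,i}(\psi(m_i))=g_l(x_i)\{D_l+O(G+w)\},\qquad D_l=\psi'(\xi_l(x_B))\prod_{j\ne l}(y_l-y_j),$$

and $c\le|D_l|\le C$. The $l$-th Lagrange polynomial for $y_1,\dots,y_q$ has bounded coefficients, and its value at $\psi(m_i)$ is $I_{il}+O(w)$ for $i\in B$. Combine the relations (5.3) for $e\le q-1$ with these coefficients, and use $S(\hat\xi)\le Cr_n$. We obtain

$$T^{-1}\sum_{i\in B_l}u_i^\nu g_l(x_i)=O(\eta),\qquad 0\le\nu\le p,\qquad \eta=r_n+G(G+w). \tag{5.5}$$

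Since $\|g_l\|_\beta\le C$, Taylor's theorem gives $g_l(x)=P(u)+O(r_n)$ for $|u|\le1$. Here $u=n(x-x_B)/T$ and $P$ is a polynomial of degree at most $p$. Let $|P|$ be its largest coefficient in absolute value. By (5.5),

$$T^{-1}\sum_{i\in B_l}P(u_i)^2\le C|P|\eta.$$

Suppose that $l$ is heavy in $B$. By Markov's inequality, $P(u_i)^2\le C|P|\eta$ for at least half of the indices in $B_l$. Among them we can choose $p+1$ whose values $u_i$ are at least $c$ apart. Interpolation at these points gives $|P|^2\le C|P|\eta$. Therefore $|g_l(x)|\le C\eta$ whenever $|x-x_B|\le T/n$.

The differences $g_l-g_j$ are constants. They are $O(\eta)$ along each edge of the graph in Lemma 5.2, and hence for all pairs. Since every window has a heavy level, $G\le C\eta$. As $G+w=o(1)$, we conclude that

$$\hat q=q\quad\text{and}\quad G\le Cr_n\qquad\text{on }\Omega. \tag{5.6}$$

*Step 4: choosing the branch.* By (A5) and Chebyshev's inequality, the mean error in a bin exceeds $\delta/4$ in absolute value with probability at most some $\tau_n\to0$. The probability that this happens in at least half of the bins is at most $(2\sqrt{\tau_n})^{\lceil\log n\rceil}$, which is $O(n^{-11})$. As $x$ varies, at most $n$ sets of $N$ points occur. Remove all these exceptional events from $\Omega$; we still have $P(\Omega^c)\le Cn^{-10}$.

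On $\Omega$, for every $x\in\mathcal X$, the median is within $\delta/4+o(1)$ of $m(x)$. By (A2) and (5.6), $\hat\jmath(x)$ is the correct index. Off $\Omega$, the errors in (3.1) are $O(\log n)$. This proves the theorem. ∎

For Theorem 3.2 we first study an ideal form of the second stage. Let $\Lambda_{ij}$ be the Lagrange polynomials for the true nodes $\xi_1(x_i),\dots,\xi_q(x_i)$. Put

$$R_{ij}^0=I_{ij}+\langle\Lambda_{ij}\rangle_i-E\langle\Lambda_{ij}\rangle_i$$

for $1\le i\le n$, and $R_{ij}^0=0$ otherwise. Let $Z_{ij}^0$ be obtained from these variables by (2.5), with $q$ in place of $\hat q$. Let $d_i\ge1$ be the distance from $i$ to the nearest integer outside its run.

**Lemma 5.3.** *Under the assumptions of (3.2), $EZ_{ij}^0=I_{ij}$ and $\mathrm{Var}\,Z_{ij}^0\le C\min(d_i,\ell)^{-3}$.*

*Proof.* Write $I=I_{ij}$. By Lemma 5.1, the variables $R^0_{i+2qz,j}$, $z\in\mathbb Z$, are independent. They have means in $[0,1]$ and bounded variances. Consequently $R_{ij}^0$ and all the $U_k^\pm$ are independent.

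At scale $k$, the bin averages have means in $[0,1]$ and variances at most $C2^{-k}$. A multilinear polynomial with binary values at the vertices of the unit cube maps the cube into $[0,1]$. Hence $U_k^-$, $U_k^+$, and

$$W_k=U_k^-+U_k^+-2U_k^-U_k^+$$

have means in $[0,1]$ and variances at most $C2^{-k}$. In particular,

$$EW_k^2\le1+C2^{-k}. \tag{5.7}$$

Call a flank *pure* if it lies in the run of $i$. The five bin averages on a pure flank all have mean $I$. Changing at most two of five equal votes does not change the majority. The expansion of $\mathrm{Maj}-I$ about $(I,\dots,I)$ therefore contains only terms of degree at least three. Thus, for a pure flank,

$$EU_k^\pm=I,\qquad E(U_k^\pm-I)^2\le C8^{-k}. \tag{5.8}$$

If both flanks are pure, then also $EW_k^2\le C8^{-k}$, since $W_k$ vanishes when $U_k^-=U_k^+=I$.

At every scale used, at least one flank is pure. Indeed, $40q2^k\le\ell$ forces the run of $i$ to contain $i-20q2^k$ or $i+20q2^k$.

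Let $Z^{(k)}$ be the value after the update at scale $k$, with $Z^{(-1)}=R_{ij}^0$. For $I\in\{0,1\}$, (2.5) reads

$$Z^{(k)}-I=(1-2I)(U_k^--I)(U_k^+-I)+W_k(Z^{(k-1)}-I).$$

By independence, (5.8), and induction, $EZ^{(k)}=I$ and the two terms on the right are uncorrelated. Hence

$$\mathrm{Var}\,Z^{(k)}\le C8^{-k}+EW_k^2\,\mathrm{Var}\,Z^{(k-1)}.$$

The product of the bounds (5.7) over $k$ converges, so these variances are uniformly bounded. This proves the lemma when $\min(d_i,\ell)\le40q$.

Otherwise, let $k_0$ be the largest integer with $40q2^{k_0}\le\min(d_i,\ell)$. Both flanks at scale $k_0$ are pure, so $\mathrm{Var}\,Z^{(k_0)}\le C8^{-k_0}$. Iterating over the remaining scales gives $\mathrm{Var}\,Z_{ij}^0\le C\sum_{k\ge k_0}8^{-k}\le C\min(d_i,\ell)^{-3}$. ∎

**Proof of Theorem 3.2.** Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\alpha_i=\alpha_i(x)$. By (A6), $\sum_i|\alpha_i|\le C$. Let $\hat\Delta$ be the sum inside the truncation in (2.6), and put

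$$\Delta^0=\sum_i\alpha_i\sum_l(a_l-a_j)Z_{il}^0,\qquad \Delta=\sum_i\alpha_i\{s(x_i)-a_j\}.$$

Then $|\Delta|\le C$ and $\tilde\xi_j(x)-\xi_j^o(x)=\Delta-[\hat\Delta]_n$. By Lemma 5.3, $E\Delta^0=\Delta$.

*Step 1: the ideal correction.* Divide the indices into consecutive blocks of length $\ell$, the last possibly shorter. A block meets at most two runs, so the sum of $\min(d_i,\ell)^{-3/2}$ over a block is at most $C$. By Lemma 5.3 and Minkowski's inequality, the contribution of a block to $\Delta^0-\Delta$ has norm at most $C/(nh)$.

Each $Z_{il}^0$ depends only on observations within $2\ell$ indices of $i$. Hence the contribution of a block is independent of that of any block more than five positions away. At most $Cnh/\ell$ blocks carry nonzero weights. Therefore

$$\mathrm{Var}\,\Delta^0\le C/(\ell nh). \tag{5.9}$$

*Step 2: the effect of the first stage.* Put $X_i=\sum_{k=0}^{q-1}|V_{ik}|$, so that $X_i\ge1$ and $\|X_i\|_2\le C$. On $\Omega$, (5.6) shows that the coefficients of $\hat\Lambda_{il}$ and $\Lambda_{il}$ differ by $O(r_n)$. Also $E\langle\Lambda_{il}\rangle_i=I_{il}+O(r_n)$ by (5.1). Thus, on $\Omega$,

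$$|R_{il}-R_{il}^0|\le Cr_nX_i,\qquad |R_{il}|+|R_{il}^0|\le CX_i.$$

At most $\log_2\ell$ scales are used. On $\Omega$, the variables $Z_{il}$ and $Z_{il}^0$ are the same multilinear polynomial, evaluated at the $R_{i+2qz,l}$ and at the $R^0_{i+2qz,l}$ respectively. Its degree is at most $1+10\log_2\ell$. The sum of its absolute coefficients grows by at most a constant factor at each scale, so it is at most $C\ell^C$.

Consider a monomial of degree $e$. By telescoping, its two values differ on $\Omega$ by at most $er_n\prod(CX_{i+2qz})$, the product being over its $e$ indices. The factors are independent, so this bound has norm at most $eC^er_n$. Summing over monomials gives $\|(Z_{il}-Z_{il}^0)I_\Omega\|_2\le C\ell^Cr_n$. This argument needs no independence between the two stages.

On $\Omega$ we also have $\hat\xi_l-\hat\xi_j=a_l-a_j+O(r_n)$, and $\|Z_{il}^0\|_2\le C$. Truncation is a contraction, and the complement of $\Omega$ contributes at most $2nP(\Omega^c)^{1/2}$. Hence

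$$\big\|[\hat\Delta]_n-[\Delta^0]_n\big\|_2\le C\ell^Cr_n. \tag{5.10}$$

Finally, $|[\Delta^0]_n-\Delta|\le|\Delta^0-\Delta|$ and $|E[\Delta^0]_n-\Delta|\le E(\Delta^0)^2/n\le C/n$. Together with (5.9) and (5.10), these inequalities prove (3.2).

If $x\in\mathcal X$ and $s(x)=a_j$, then $\tilde m(x)=\tilde\xi_j(x)$ on $\Omega$. The two never differ by more than $2n$. So (3.2) also holds for $\tilde m(x)$.

*Step 3: the expansions.* With local linear weights, $\xi_j^o$ is the local linear smoother of the data $\xi_j(x_i)+\epsilon_i$, which have no jumps. For $\beta>2$, Taylor expansion and Riemann sum approximation give, uniformly in $x\in[0,1]$,

$$E\xi_j^o(x)-\xi_j(x)=\tfrac12h^2\mu^{(2)}(x)b(x)+o(h^2),\qquad \mathrm{Var}\,\xi_j^o(x)=\frac{\sigma^2v(x)}{nh}\{1+o(1)\};$$

see Fan and Gijbels (1996, Chapter 3).

Since $\ell\le\log n$, we have $\ell^Cr_n=n^{-\beta/(2\beta+1)+o(1)}$. In the stated range of $\gamma$, this is both $o(h^2)$ and $o\{(nh)^{-1/2}\}$. As $\ell\to\infty$, (3.2) yields (3.3) and (3.4).

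For general $h$, we have $h^4+(nh)^{-1}\ge n^{-4/5}$ and $\ell^Cr_n^2=o(n^{-4/5})$. The first bound in (3.2) is therefore $o\{h^4+(nh)^{-1}\}$, and (3.5) follows from the triangle inequality in $L^2$. ∎

**Proof of Theorem 3.3.** Take $\mu=0$. We specify $s$ at the design points and extend it by using the nearest design point.

For (i), we construct two priors. Under each, $m(x)$ is nonrandom, and its two values differ by at least $c/\sqrt N$. The two marginal laws of the data are at total variation distance at most $1/2$. All conditions of the class hold under both priors, except that the frequency condition in (A2) holds only with probability $1-o(1)$, by the law of large numbers. Conditioning the priors on it leaves a distance of at most $3/4$. Le Cam's two-point inequality then gives the bound $c/N$.

*Independent errors with $\ell=2q-2$.* Consider the map

$$(\pi_1,\dots,\pi_q,a_1,\dots,a_q)\mapsto\Big(\sum_j\pi_ja_j^k\Big)_{k=0}^{2q-1}$$

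near $\pi_j=1/q$, $a_j=j/(q+1)$. Its Jacobian is nonsingular, because a polynomial of degree at most $2q-1$ with $q$ double zeros vanishes. By the inverse function theorem, there is a smooth curve $(\pi(\theta),a(\theta))$ through this point along which the moments of orders $0,\dots,2q-2$ are constant and the last moment increases by $\theta$.

The polynomial $Q(y)=\{y-a_1(0)\}\prod_{j>1}\{y-a_j(0)\}^2$ is monic of degree $2q-1$. Hence $\sum_j\pi_j(\theta)Q(a_j(\theta))=\theta$. Differentiation at 0 gives $q^{-1}Q'(a_1(0))a_1'(0)=1$, so $a_1'(0)\ne0$.

Choose a central interval of at most $CN$ indices that contains all $i$ with $|i-nx|\le N+1$, and such that the remaining indices on each side form blocks of length $2q-2$. Give the central interval the level $a_1(\theta)$. Give the blocks independent levels, equal to $a_j(\theta)$ with probability $\pi_j(\theta)$. Given $s$, let the $Y_i$ be independent Bernoulli variables with means $s(x_i)$.

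The marginal law of a block depends only on the moments of order at most $2q-2$, and so does not depend on $\theta$. The central interval contributes at most $CN\theta^2$ to the Kullback–Leibler divergence between the laws at $\theta$ and at 0. Taking $\theta=c/\sqrt N$ with $c$ small, and using Pinsker's inequality, gives the required priors.

*Identically distributed errors with $\ell=1$.* For $0\le\theta\le1$, let $\Pi_\theta$ be uniform on the points $(1+\theta)\{j-(q+1)/2\}$, $j=1,\dots,q$. It has mean zero. Under the first prior, the levels at the design points are drawn independently from $\Pi_0$, and the errors have law $\Pi_\theta*\mathcal N(0,1)$. Under the second, $\Pi_0$ and $\Pi_\theta$ exchange roles. In both cases, the indices with $|i-nx|\le N+1$ are instead given the lowest level.

Outside this central interval, the observations are independent with law $\Pi_0*\Pi_\theta*\mathcal N(0,1)$ under both priors. Inside it, the two laws of an observation are equally weighted normal mixtures whose corresponding means differ by $O(\theta)$. By convexity, their Kullback–Leibler divergence is $O(\theta^2)$. The two values of $m(x)$ differ by $\theta(q-1)/2$. Again $\theta=c/\sqrt N$ suffices, and (i) is proved.

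*Part (ii).* Take $a_j=j$ and standard normal errors. Call $i$ *eligible* if $|i-nx|>N+\ell+1$ and $\ell<i\le n-\ell$. By (A6) and the Cauchy–Schwarz inequality, $\sum_i\alpha_i^2\ge(2nh+1)^{-1}$. The ineligible indices contribute $O\{N/(nh)^2\}=o\{(nh)^{-1}\}$ to this sum. Hence the eligible indices in some residue class modulo $\ell+1$ form a set $\mathcal E$ with

$$\sum_{i\in\mathcal E}\alpha_i^2\ge c/(\ell nh).$$

The set $\mathcal E$ divides the other indices into stretches of length at least $\ell$. Assign the levels cyclically to these stretches, giving $a_1$ to the stretch around $x$. Independently for each $i\in\mathcal E$, let $s(x_i)$ be the level of its left or right neighbor with equal probability. Every level occupies at least $\{1-o(1)\}n/(2q)$ indices, so every resulting model belongs to $\mathcal F_0(q,\ell)$.

Given the data, the variables $s(x_i)$, $i\in\mathcal E$, are independent, and $E\,\mathrm{Var}\{s(x_i)\mid Y_i\}\ge c$. The Bayes risk for estimating $\xi_1^o(x)$ is therefore

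$$E\,\mathrm{Var}\{\xi_1^o(x)\mid Y_1,\dots,Y_n\}=\sum_{i\in\mathcal E}\alpha_i^2\,E\,\mathrm{Var}\{s(x_i)\mid Y_i\}\ge\frac{c}{\ell nh}.$$

This proves (ii). ∎
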